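# SHARP GRADIENT ESTIMATES FOR NONDEGENERATE GAUSSIAN DISTRIBUTION FUNCTIONS AT LEVELS OF AT LEAST ONE HALF: APPLICATION TO PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the smallest maximum norm of the gradient of a Gaussian distribution function on a level set, for every positive definite correlation matrix and every level $p\in[1/2,1)$. It is attained at exactly one point, which solves a convex program. This sharpens an estimate of Henrion and removes its amenability assumption. We then derive a closed-form lower bound in terms of the dimension, the level and an upper bound $\rho\in[0,1)$ for the correlations. It is within a factor 2 of the best bound in these three parameters, and it is asymptotically exact as the dimension grows with $p$ and $\rho$ fixed. Among nonpositively correlated vectors, the independent one is shown to be the worst case. The results are applied to the precision of computed gradients and to the sensitivity of optimal values under probabilistic constraints.

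*Mathematics Subject Classification.* 90C15, 90C31, 60E15.

*Key words and phrases.* Probabilistic constraints, Gaussian distribution function, Ehrhard's inequality, sensitivity of optimal values.

## 1. Introduction

A standard model for decisions made before a random demand is known is

$$\min\{c^Tx \mid \mathbb P(Ax\ge \xi)\ge p\},\tag{1}$$

where $A$ has order $(s,n)$ and $\xi\sim\mathcal N(\mu,\Sigma)$ is nondegenerate. Let $D$ be the diagonal part of $\Sigma$, let $R$ be the associated correlation matrix, and let $\Phi^R$ be the distribution function of $\mathcal N(0,R)$. The constraint then reads $\Phi^R(D^{-1/2}(Ax-\mu))\ge p$. Both the accuracy of cutting planes and the stability of the optimal value can be controlled by

$$\kappa(R,p):=\inf\{\|\nabla\Phi^R(z)\|_\infty \mid \Phi^R(z)=p\}.$$

Henrion [6] estimated this quantity for *amenable* matrices. These are the matrices whose smallest off-diagonal entry is at least the product of the two largest ones, $\rho_1$ and $\rho_2$. With $f$ and $F$ denoting the standard Gaussian density and distribution function, his Theorem 2.7 states for such matrices and $p\ge 1/2$ that

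$$\kappa(R,p)\ge f(\tau)\prod_{j=2}^sF(\beta\tau^{(j)}),\qquad \beta:=\sqrt{\frac{1-\rho_1}{1+\rho_1}}.\tag{2}$$

Here $\Phi^R(\tau,\dots,\tau)=p$, and $\tau^{(j)}$ is the analogous quantile of $j$ variables with common correlation $\rho_1$. The case of general $R$ was left open there.

Further estimates come from Gaussian analysis. The isoperimetric inequality [1] gives $\kappa(R,p)\ge f(q)/s$, where $q:=F^{-1}(p)$, but it takes no account of $R$. The influence inequality of Keller, Mossel and Sen [8] gains a factor of order $\sqrt{\log s}$ for independent components. Its extension to dependent components by Rivera and Vanneuville [14] has an unspecified constant and deteriorates with the row sum norm of $R^{1/2}$.

In Section 2 we prove the following for positive definite $R$ and $p\in[1/2,1)$.

- The infimum $\kappa(R,p)$ is attained only at the point of the level set where all partial derivatives coincide. At any other point of the level set, the smallest and largest partial derivatives enclose $\kappa(R,p)$ (Theorem 2.3).
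- Among matrices with nonpositive correlations, the identity minimizes $\kappa(R,p)$ (Theorem 2.6).
- If all correlations are at most $\rho\in[0,1)$, then
$$\kappa(R,p)\ge\frac{f(q)}{s\left(\sigma\sqrt{1-\rho}+\sqrt{\rho+(1-\rho)/s}\right)},\qquad \sigma:=\frac{f(q)}{s\,p^{1-1/s}f(F^{-1}(p^{1/s}))}.\tag{3}$$
No valid bound in terms of $(s,p,\rho)$ exceeds twice this one. For fixed $p$ and $\rho$, the factor 2 can be replaced by $1+o(1)$ as $s\to\infty$ (Theorem 2.11).

In particular, for fixed $p$ and $\rho>0$ the worst case is asymptotic to $f(q)/(s\sqrt\rho)$, whereas (2) with $\rho_1=\rho$ decays faster than every power of $s$. Sections 3 and 4 treat the two applications considered in [6].

Our main tool is Ehrhard's inequality [3]. Huang, Xi and Zhao [7] used it to show that a convex body of Gaussian measure at least $1/2$ is determined, among such bodies, by its Gaussian surface area measure. Lemma 2.1 is a comparison statement in the same spirit. Tangent and secant estimates based on Ehrhard's inequality were applied to deviation probabilities in [12, 2, 10]. Lemma 2.8 draws on ideas of Fogarty [4] and Mulgund [11], as explained there.

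Throughout, $s\ge2$, correlation matrices $R=(r_{ij})$ are positive definite, and $X\sim\mathcal N(0,R)$. The letter $Z$ denotes a standard Gaussian variable. Inequalities between vectors or matrices are componentwise. We write $\mathbf 1=(1,\dots,1)^T$ and $E_\rho:=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. The function $\lambda:=f/F$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, with $\lambda'(x)=-\lambda(x)(x+\lambda(x))<0$ and $\mathbb E[Z\mid Z\le x]=-\lambda(x)$.

## 2. Sharp lower estimates for gradients of Gaussian distribution functions

We first collect the known facts to be used, omitting the superscript $R$ where possible. The partial derivatives of $\Phi$ are (see [13, p. 204])

$$\partial_i\Phi(z)=f(z_i)\pi_i(z_i),\qquad \pi_i(x):=\mathbb P(X_j\le z_j\ \ \forall j\ne i\mid X_i=x).\tag{4}$$

Here $\pi_i(x)$ is the centered Gaussian distribution function with covariances $r_{jk}-r_{ij}r_{ik}$, evaluated at $(z_j-r_{ij}x)_{j\ne i}$. Thus $\pi_i$ is log-concave, and $\partial_i\Phi$ is positive and nondecreasing in each $z_j$ with $j\ne i$.

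Put $y:=\nabla\Phi(z)/\Phi(z)$. Given $X\le z$, the variable $X_i$ has density $f\pi_i/\Phi(z)$ on $(-\infty,z_i]$, and this density equals $y_i$ at $z_i$. Gaussian integration by parts gives

$$\mathbb E[X\mid X\le z]=-Ry.\tag{5}$$

Slepian's inequality [15] states that $\Phi^R\le\Phi^{R'}$ if $R\le R'$. Ehrhard's inequality [3] states that $K\mapsto F^{-1}(\mathbb P(X\in K))$ is concave under Minkowski convex combinations of convex sets. Applied to orthants, it shows that

$$\Psi^R:=F^{-1}\circ\Phi^R\quad\text{is concave on }\mathbb R^s.$$

**Lemma 2.1.** *If $\Phi(z)\ge1/2$ and $z'\not\le z$, then $\partial_i\Phi(z)>\partial_i\Phi(z')$ for some $i$.*

*Proof.* Let $w:=(z'-z)_+\neq0$. For $t\ge0$,

$$\langle\nabla\Phi(z+tw),w\rangle=f(\Psi(z+tw))\,\langle\nabla\Psi(z+tw),w\rangle.$$

The first factor is strictly decreasing in $t$, because $\Psi(z+tw)$ is nonnegative and strictly increasing. The second factor is positive and nonincreasing. Hence there is an $i$ with $w_i>0$ and $\partial_i\Phi(z)>\partial_i\Phi(z+w)$. We have $z+w\ge z'$, with equality in component $i$. So (4) gives $\partial_i\Phi(z+w)\ge\partial_i\Phi(z')$. □

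Call a point *balanced* if all partial derivatives of $\Phi$ coincide there. Such points arise from the convex program

$$m_R(t):=\min\Big\{\frac1s\sum_{i=1}^sz_i\ \Big|\ \Psi^R(z)\ge t\Big\},\qquad t\in\mathbb R.\tag{6}$$

**Proposition 2.2.** *Problem (6) is solvable, and its solutions are the balanced points with $\Psi(z)=t$. The function $m_R$ is convex and differentiable, with $m_R(t)\ge t$ and $0<m_R'\le1$. At a solution,*

$$\partial_i\Phi(z)=\frac{f(t)}{s\,m_R'(t)},\qquad i=1,\dots,s.$$

*Proof.* Feasible points satisfy $z_i\ge t$, since $\Phi(z)\le F(z_i)$. So a solution $z$ exists and $m_R(t)\ge t$. The constraint is active at $z$, and the multiplier rule gives $\nabla\Psi(z)=\alpha\mathbf 1$ with $\alpha>0$. Conversely, at any point with these two properties, concavity yields

$$\Psi(z')\le t+\alpha\sum_i(z_i'-z_i)\qquad\forall z',$$

so that $z$ is a solution.

Define $x(t')$ by $\Psi(z+x(t')\mathbf 1)=t'$. Then $x'(t)=1/(s\alpha)$ and

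$$\frac{t'-t}{s\alpha}\le m_R(t')-m_R(t)\le x(t').$$

Hence $m_R'(t)=1/(s\alpha)$, which is the asserted formula. Convexity of $m_R$ follows from concavity of $\Psi$.

Finally, let $a=\sqrt{2\log s}$ and $t\ge0$. Then $1-F(t+a)\le(1-F(t))/s$, and the union bound gives $m_R(t)\le t+a$. A convex function with this growth has $m_R'\le1$. □

From now on, $p\in[1/2,1)$ and $q=F^{-1}(p)\ge0$.

**Theorem 2.3.** *For $t=q$, problem (6) has a unique solution $z^*$, and*

$$\kappa(R,p)=\|\nabla\Phi^R(z^*)\|_\infty=\frac{f(q)}{s\,m_R'(q)}.\tag{7}$$

*Every $z\ne z^*$ with $\Phi^R(z)=p$ satisfies*

$$\min_i\partial_i\Phi^R(z)<\kappa(R,p)<\max_i\partial_i\Phi^R(z).\tag{8}$$

*Proof.* Let $z^*$ be a solution, and let $k$ be the common value of the partial derivatives at $z^*$. As $\Phi$ is strictly increasing in each variable, any other point $z$ of the level set satisfies $z\not\le z^*$ and $z^*\not\le z$. Applying Lemma 2.1 in both directions gives

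$$\min_i\partial_i\Phi(z)<k<\max_i\partial_i\Phi(z).$$

Thus $k=\kappa(R,p)$, and $z$ is not balanced. Proposition 2.2 completes the proof. □

A single gradient evaluation on the level set therefore gives a lower bound valid on the whole level set. Evaluating on the diagonal already improves (2).

**Corollary 2.4.** *Let $\Phi^R(\tau\mathbf 1)=p$. Then $\kappa(R,p)\ge\min_i\partial_i\Phi^R(\tau\mathbf 1)$, with equality if $R$ is invariant under a transitive group of permutations. If $r_{jk}\ge r_{ij}r_{ik}$ for all distinct $i,j,k$, then*

$$\kappa(R,p)\ge f(\tau)F(\beta\tau)^{s-1}.\tag{9}$$

*Proof.* The first inequality follows from (7) and (8). Under transitive symmetry, $\tau\mathbf 1$ is balanced. Under the last hypothesis, the conditional correlations in (4) are nonnegative. The standardized thresholds are $\tau\sqrt{(1-r_{ij})/(1+r_{ij})}\ge\beta\tau$, since $\tau\ge0$. Slepian's inequality gives (9). □

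Amenable matrices satisfy the last hypothesis [6, Lemma 2.6]. For them $\tau\ge\tau^{(s)}>\dots>\tau^{(2)}$, so (9) is strictly stronger than (2) whenever $s\ge3$.

We turn to estimates that require no multivariate integration. By symmetry, the diagonal is balanced for $E_\rho$. In particular,

$$m_I(t)=F^{-1}(F(t)^{1/s}),\qquad b:=m_I(q)>0,\qquad m_I'(q)=\sigma,$$

with $\sigma$ as in (3). We shall use the auxiliary function

$$\eta:=-\frac{F\log F}{f}=-\frac{\log F}{\lambda}.$$

**Lemma 2.5.** *On $[0,\infty)$, the function $\eta$ is nonincreasing and $t\mapsto m_I(t)^2-t^2$ is concave.*

*Proof.* Differentiation gives

$$\eta'=x\eta-1-\log F,\qquad \eta''=\eta+x\eta'-\lambda,\qquad \eta'''=2\eta'+x\eta''-\lambda'.\tag{10}$$

For $x\ge0$ we have $0\le x\eta\le x(1-F)/f\le1$, and $x\eta\to1$ as $x\to\infty$. Hence $\eta'\ge-1$ and $\eta'\to0$. Also $\eta'(0)=\log2-1<0$. If $\eta'$ took a positive value, it would have a positive interior maximum. There $\eta''=0$ and $\eta'''=2\eta'-\lambda'>0$, which is impossible. So $-1\le\eta'\le0$.

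Let $e:=(\eta'+\eta^2)'=\eta''+2\eta\eta'$. From (10) and $1+\eta'-x\eta=\lambda\eta$ we obtain

$$e'=(x+2\eta)e+x\lambda+(\lambda+\eta\eta')^2-\eta^2\eta'(4+\eta')\ge(x+2\eta)e.$$

If $e(x_0)>0$ for some $x_0\ge0$, then $e\ge e(x_0)$ on $[x_0,\infty)$. This contradicts the boundedness of $\eta'+\eta^2$. Thus $\eta'+\eta^2$ is nonincreasing.

Now let $m=m_I(t)\ge t\ge0$. Differentiating $s\log F(m)=\log F(t)$ yields

$$m'=\frac{\eta(m)}{\eta(t)},\qquad m''=\frac{\eta(m)\,(\eta'(m)-\eta'(t))}{\eta(t)^2}.\tag{11}$$

Consequently,

$$mm''\le m\,\eta(m)\,\frac{\eta(t)^2-\eta(m)^2}{\eta(t)^2}\le1-(m')^2,$$

that is, $(m^2)''\le2$. □

The next result extends the estimate for independent components in [6, Proposition 2.1] to all nonpositive correlations. Its proof applies the maximum principle to a first-order expression, in the manner of Li and Yau [9].

**Theorem 2.6.** *If $r_{ij}\le0$ for all $i\ne j$, then $\kappa(R,p)\ge\kappa(I,p)=f(b)\,p^{1-1/s}$.*

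*Proof.* Each $\pi_i$ is now nondecreasing. Comparing the density $f\pi_i/\Phi(z)$ with $f/F(z_i)$ on $(-\infty,z_i]$, and using (5), we get

$$y_i\ge\lambda(z_i)\ge(Ry)_i.\tag{12}$$

We claim that, on all of $\mathbb R^s$,

$$H(z):=\sum_i\eta(z_i)\,\partial_i\Phi(z)+\Phi(z)\log\Phi(z)\ge0.\tag{13}$$

The quantities $z_j-r_{ij}z_i$ are constant in the direction of the $i$-th column of $R$. Hence (4) gives

$$\sum_jr_{ij}\partial_j\partial_i\Phi=-z_i\partial_i\Phi.$$

For the elliptic operator $L:=\sum_{j,k}r_{jk}\partial_j\partial_k+\sum_jz_j\partial_j$, it follows that $L\Phi=0$ and $L\partial_i\Phi=-\partial_i\Phi$. Together with (10), this yields

$$L\big(\eta(z_i)\partial_i\Phi\big)=\big(\eta''(z_i)-z_i\eta'(z_i)-\eta(z_i)\big)\partial_i\Phi=-\lambda(z_i)\,\partial_i\Phi.$$

Since $L(\Phi\log\Phi)=\langle\nabla\Phi,Ry\rangle$, we conclude from (12) that

$$LH=\sum_i\big((Ry)_i-\lambda(z_i)\big)\,\partial_i\Phi\le0.$$

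We prove (13) by induction on the dimension. In dimension one, $H=0$. Suppose that $\inf H<0$, and take a minimizing sequence that converges in $[-\infty,\infty]^s$. There are three cases.

- Some component tends to $-\infty$. Then $\Phi\to0$, so $\liminf H\ge0$.
- No component tends to $-\infty$, but some tend to $+\infty$. Drop the corresponding nonnegative terms of the sum in (13). By (4), the rest converges to the function $H$ of the remaining components, or to $0$ if none remain. Again $\liminf H\ge0$.
- The limit is finite. Then $H$ attains its minimum, and so it is a negative constant by the strong maximum principle [5, Theorem 3.5]. This is incompatible with the behavior found in the first case.

Each case is contradictory, so (13) holds.

At $z^*$, all $y_i$ equal $\kappa(R,p)/p$. Suppose this value is smaller than $\lambda(b)$. Then $z_i^*>b$ by (12), and Lemma 2.5 gives

$$H(z^*)/p<s\,\eta(b)\lambda(b)+\log p=0,$$

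contrary to (13). Hence $\kappa(R,p)\ge p\lambda(b)=f(b)p^{1-1/s}$, which equals $\kappa(I,p)$ by (7). □

For general $R$, we enclose the convex function $m_R$ between two multiples of $m_I$ and then bound its slope. The upper enclosure rests on the following pointwise inequality.

**Lemma 2.7.** *For all $z$ and $i$, one has $y_i\le\lambda\big(z_i+\sum_{j\ne i}r_{ij}y_j\big)$.*

*Proof.* Choose $u$ with $\lambda(u)=y_i$. On $(-\infty,z_i]$, consider the probability densities

$$g(x)=\frac{f(x)\pi_i(x)}{\Phi(z)},\qquad g_0(x)=\frac{f(x-z_i+u)}{F(u)}.$$

Their ratio is log-concave and equals $1$ at $z_i$. So $\{g\ge g_0\}$ is an interval with right endpoint $z_i$, and the mean of $g$ is at least that of $g_0$. By (5),

$$-y_i-\sum_{j\ne i}r_{ij}y_j\ge z_i-u-\lambda(u).$$

Thus $u\ge z_i+\sum_{j\ne i}r_{ij}y_j$, and $\lambda$ is decreasing. □

Let $\bar r$ be the mean of the off-diagonal entries of $R$, and put

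$$\nu:=\max\{0,-\bar r\},\qquad \gamma:=\sqrt{1+\nu}.$$

Since $\mathbf 1^TR\mathbf 1>0$, we have $\nu<1/(s-1)$. For amenable matrices, $\nu=0$.

**Lemma 2.8.** *Let $R\le E_\rho$ with $\rho\in[0,1)$. Then, for $t\ge0$,*

$$\sqrt{1-\rho}\;m_I(t)\le m_{E_\rho}(t)\le m_R(t)\le\gamma\,m_I(t).$$

The last inequality is related to Mulgund's theorem [11] that $\Phi^R(x\mathbf 1)\ge F(x)^s$ whenever $R-\mathbf 1\mathbf 1^T/s$ is positive semidefinite. Shifted truncated Gaussians and the addition of a common factor both appear in that work. Our setting is simpler because (6) allows unequal thresholds. Inequality (14) below also follows from [4, Corollary 2.2]; we include a short proof.

*Proof.* For $a\in[0,1)$, let $R_a:=(1-a)R+a\mathbf 1\mathbf 1^T$. We first show that

$$m_{R_a}(t)\ge\sqrt{1-a}\;m_R(t).\tag{14}$$

Let $\Psi^{R_a}(z)\ge t$. Put $z'=z/\sqrt{1-a}$, $k=\sqrt{a/(1-a)}$ and $\alpha=k\langle\nabla\Psi^R(z'),\mathbf 1\rangle$. By concavity of $\Psi^R$,

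$$F(t)\le\mathbb E\,\Phi^R(z'+kZ\mathbf 1)\le\mathbb E\,F(\Psi^R(z')+\alpha Z)=F\Big(\frac{\Psi^R(z')}{\sqrt{1+\alpha^2}}\Big).$$

As $t\ge0$, this gives $\Psi^R(z')\ge t$ and proves (14). The first inequality of the lemma is (14) for the identity matrix. The second follows from Slepian's inequality.

For the third, assume first that $\bar r\ge0$. At a solution of (6), all $y_i$ equal $\bar y:=\lambda(t)/(s\,m_R'(t))$. The $s$ arguments of $\lambda$ in Lemma 2.7 have mean $m_R(t)+(s-1)\bar r\bar y\ge m_R(t)$. Hence $\bar y\le\lambda(m_R(t))$. This says that

$$t\mapsto s\log F(m_R(t))-\log F(t)$$

is nondecreasing. It tends to $0$ as $t\to\infty$, so it is nonpositive. Therefore $m_R\le m_I$.

In general, take $a=\nu/(1+\nu)$. The off-diagonal mean of $R_a$ is $(\bar r+\nu)/(1+\nu)\ge0$, so (14) gives $m_R\le\gamma m_{R_a}\le\gamma m_I$. □

**Proposition 2.9.** *Put $\phi:=\arcsin\sigma$. Let $\theta\ge0$ satisfy $\phi+\theta<\pi/2$ and $m_R(q)\ge\gamma b\cos\theta$. Then*

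$$\kappa(R,p)\ge\frac{f(q)}{s\,\gamma\sin(\phi+\theta)}.$$

*Proof.* By Lemma 2.5, $m_I(q+x)^2\le b^2+2b\sigma x+x^2$ for $x>0$. Convexity of $m_R$ and Lemma 2.8 give

$$m_R'(q)\le\frac{m_R(q+x)-m_R(q)}{x}\le\gamma\,\frac{\sqrt{b^2+2bx\sin\phi+x^2}-b\cos\theta}{x}.$$

If $\theta>0$, choose $x=b\sin\theta/\cos(\phi+\theta)$. The square root then equals $b\cos\phi/\cos(\phi+\theta)$, and the right-hand side equals $\gamma\sin(\phi+\theta)$. If $\theta=0$, let $x\downarrow0$. Now apply (7). □

To assess sharpness, we need an estimate in the opposite direction. Write $\tilde\rho:=\rho+(1-\rho)/s$.

**Lemma 2.10.** *For $\rho\in[0,1)$, one has $m_{E_\rho}'(q)\ge\max\{\sigma\sqrt{1-\rho},\sqrt{\tilde\rho}\}$. In particular, $\sigma^2\ge1/s$.*

*Proof.* Let $R=E_\rho$ and $\kappa=\kappa(E_\rho,p)$. The Gaussian variable $\mathbf 1^TX$ has standard deviation $v=s\sqrt{\tilde\rho}$. Its integral over any event of probability $p$ is at least $-vf(q)$. By (5), its integral over $\{X\le z^*\}$ equals $-\kappa v^2$. Hence $\kappa\le f(q)/v$, which means $m_{E_\rho}'(q)\ge\sqrt{\tilde\rho}$. The case $\rho=0$ gives $\sigma^2\ge1/s$.

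Next let $G:=F^s$ and $J:=G'\circ G^{-1}$. The density $G'=sF^{s-1}f$ is log-concave and $J'=(\log G')'\circ G^{-1}$, so $J$ is concave. Differentiate the identity

$$\Phi^{E_\rho}(x\mathbf 1)=\mathbb E\,G\Big(\frac{x-\sqrt\rho Z}{\sqrt{1-\rho}}\Big)$$

at $x=m_{E_\rho}(q)$ and apply Jensen's inequality. This gives

$$s\kappa\le\frac{J(p)}{\sqrt{1-\rho}}=\frac{f(q)}{\sigma\sqrt{1-\rho}},$$

which is the remaining assertion by (7). □

**Theorem 2.11.** *Let $p\in[1/2,1)$ and $\rho\in[0,1)$, and put*

$$B:=\frac{f(q)}{s\,(\sigma\sqrt{1-\rho}+\sqrt{\tilde\rho})}.$$

(i) *Let $R$ be a positive definite correlation matrix with off-diagonal entries at most $\rho$. Then every $z$ with $\Phi^R(z)=p$ satisfies*

$$\|\nabla\Phi^R(z)\|_\infty\ge\frac{f(q)}{s\,\min\Big\{1,\ \sigma\sqrt{1-\rho}+\sqrt{\frac{\rho+\nu}{1+\nu}}\Big\}}\ge B.$$

(ii) *The best bound in terms of $(s,p,\rho)$, namely $\kappa_*:=\inf_{R\le E_\rho}\kappa(R,p)$, satisfies*

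$$B\le\kappa_*\le\kappa(E_\rho,p)\le2B.$$

(iii) *If $p$ and $\rho$ are fixed and $s\to\infty$, then $\kappa(E_\rho,p)/B\to1$, and*

$$\kappa_*\sim\frac{f(q)}{s\sqrt\rho}\quad(\rho>0),\qquad\qquad\kappa_*\sim p\log(1/p)\,\frac{\sqrt{2\log s}}{s}\quad(\rho=0).$$

*Proof.* (i) Define $\theta\in[0,\pi/2)$ by $\cos\theta=\sqrt{1-\rho}/\gamma$. Then

$$\sin^2\theta=\frac{\rho+\nu}{1+\nu}\le\tilde\rho,$$

and $m_R(q)\ge\gamma b\cos\theta$ by Lemma 2.8. In view of (7) and $m_R'\le1$, it suffices to show that

$$m_R'(q)\le\sigma\sqrt{1-\rho}+\sin\theta.\tag{15}$$

If $\phi+\theta<\pi/2$, Proposition 2.9 gives

$$m_R'(q)\le\gamma\sin(\phi+\theta)=\sigma\sqrt{1-\rho}+\gamma\cos\phi\,\sin\theta.$$

By Lemma 2.10, $\gamma^2\cos^2\phi\le\frac{s}{s-1}(1-\frac1s)=1$, so (15) follows. If $\phi+\theta\ge\pi/2$, then $\sigma\ge\cos\theta$. The right-hand side of (15) is then at least $\cos^2\theta+\sin\theta\ge1\ge m_R'(q)$.

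(ii) The first inequality is (i), and the second is trivial. Let $\delta\le1$ be the ratio of the smaller to the larger of $\sigma\sqrt{1-\rho}$ and $\sqrt{\tilde\rho}$. Lemma 2.10 and (7) give $\kappa(E_\rho,p)\le(1+\delta)B$.

(iii) We have $b\sim\sqrt{2\log s}$ and $b\,\eta(b)\to1$. By (11),

$$\sigma=\frac{\eta(b)}{\eta(q)}\sim\frac{f(q)}{p\log(1/p)\sqrt{2\log s}}.$$

For $\rho>0$, we have $\sigma\to0$ and $\tilde\rho\to\rho$. For $\rho=0$, we have $\sqrt{\tilde\rho}=s^{-1/2}=o(\sigma)$. In both cases $\delta\to0$, and the formulas follow. □

For comparison, $\tau^{(j)}\le b$ in (2) by Slepian's inequality. For fixed $p$ and $\rho_1=\rho>0$, the right-hand side of (2) is therefore at most

$$F(\beta b)^{s-1}=\exp\big(-s^{2\rho/(1+\rho)+o(1)}\big).$$

Theorem 2.6 shows that $\kappa_*=\kappa(E_\rho,p)$ when $\rho=0$. We have not proved this equality for $\rho>0$. In that range, parts (ii) and (iii) establish it up to a factor 2 and asymptotically.

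**Example 2.12.** Let $s=4$ and $p=0.9$, and let $R$ be tridiagonal with entries $0.5$ next to the diagonal. This is Example 3.3 of [6], where $\tau^{(4)}\approx1.838$ is computed and (2) is evaluated as $0.0398$. Because of its zero entries, the matrix is in fact not amenable, but our results apply to it. We have $\gamma=1$, $b\approx1.943$ and $\sigma\approx0.786$. By Lemma 2.8, we may take $\cos\theta=\tau^{(4)}/b$ in Proposition 2.9. This gives $\kappa(R,0.9)\ge0.046$.

## 3. Precision of computed gradients

Suppose that the probabilities $\pi_i(z_i)$ in (4) are computed with absolute error at most $\varepsilon$, resulting in an approximate gradient $\hat g\ne0$. Following [6], we measure the error after normalization:

$$\operatorname{err}:=\left\|\frac{\nabla\Phi^R(z)}{\|\nabla\Phi^R(z)\|_\infty}-\frac{\hat g}{\|\hat g\|_\infty}\right\|_\infty.$$

**Corollary 3.1.** *Under the assumptions of Theorem 2.11 (i),*

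$$\operatorname{err}\le2s\,m_R'(q)\,\varepsilon\le2s\min\{1,\sigma\sqrt{1-\rho}+\sqrt{\tilde\rho}\}\,\varepsilon.$$

*Proof.* The triangle inequality and (4) give $\operatorname{err}\le2\varepsilon\max_if(z_i)/\|\nabla\Phi^R(z)\|_\infty$. Since $z_i\ge q\ge0$, we have $f(z_i)\le f(q)$. Apply (7) and Theorem 2.11. □

For amenable matrices, [6, Corollary 3.2] gives the factor $2/\prod_{j=2}^sF(\beta\tau^{(j)})$. It can be smaller than ours when the dimension or the correlations are small. For fixed $p$ and $\rho_1>0$, however, it grows faster than every power of $s$. The next example shows that linear growth is the correct order, even for amenable matrices.

**Example 3.2.** Fix $p\in[1/2,1)$ and $\rho\in(0,1)$. With independent standard Gaussian variables $Z_j$, let $X_1=Z_1$ and $X_j=\rho Z_1+\sqrt{1-\rho^2}Z_j$ for $j\ge2$. All correlations equal $\rho$ or $\rho^2$, so $R$ is amenable. Choose $t$ such that $z=(q+1,t,\dots,t)$ satisfies

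$$p=\Phi(z)=\int_{-\infty}^{q+1}f(x)h(x)\,dx,\qquad h(x):=F\Big(\frac{t-\rho x}{\sqrt{1-\rho^2}}\Big)^{s-1}.$$

Differentiating the integral in $t$ gives, for $j\ge2$,

$$(s-1)\,\partial_j\Phi(z)=-\frac1\rho\int_{-\infty}^{q+1}fh'\le\frac{f(0)}\rho.$$

Since $h$ is decreasing, $h(q+\frac12)\le p':=p/F(q+\frac12)<1$. Define $u$ by $F(u)^{s-1}=p'$, and put $d=\rho/(2\sqrt{1-\rho^2})$. Then

$$h(q+1)\le F(u-d)^{s-1}\le\exp\big(-(s-1)(1-F(u))\,e^{du-d^2/2}\big).$$

Here $(s-1)(1-F(u))\to\log(1/p')$ and $u\sim\sqrt{2\log s}$. Hence $\partial_1\Phi(z)=f(q+1)h(q+1)=o(1/s)$.

As $\|\nabla\Phi(z)\|_\infty\ge f(q)/s$, the first component is not the largest one when $s$ is large. Overestimating $\pi_1(z_1)$ alone by a sufficiently small $\varepsilon$ then leaves the norm unchanged and produces

$$\operatorname{err}\ge\frac{\rho f(q+1)}{f(0)}\,(s-1)\,\varepsilon.$$

## 4. Sensitivity of optimal values

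Let $\varphi(\zeta)$ be the optimal value of (1) when $\xi$ is replaced by an arbitrary random vector $\zeta$. Perturbations are measured in the Kolmogorov distance $\Delta(\xi,\zeta):=\sup_z|\mathbb P(\xi\le z)-\mathbb P(\zeta\le z)|$. The maximal increasing slope of $\varphi$ is

$$|\nabla^+\varphi(\xi)|:=\limsup_{\Delta(\xi,\zeta)\downarrow0}\frac{[\varphi(\zeta)-\varphi(\xi)]_+}{\Delta(\xi,\zeta)}.$$

Theorem 4.3 of [6] bounds it by

$$\|c\|_2\,\|A^T(AA^T)^{-1}\|_2\,\max_i\sqrt{\Sigma_{ii}}\,\big/\,\varkappa\tag{16}$$

for any positive $\varkappa\le\kappa(R,p)$. Section 2 supplies such constants for all $R$. A variant of the argument in [6] also reduces the numerator.

**Theorem 4.1.** *In (1), let $\Sigma$ be positive definite, $p\in[1/2,1)$, $c\ne0$ and $\operatorname{rank}A=s$. Assume that a solution exists. Then*

$$|\nabla^+\varphi(\xi)|\le\frac{\|w\|_\infty}{\kappa(R,p)},\qquad w:=D^{1/2}(AA^T)^{-1}Ac.$$

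*If all correlations are at most $\rho\in[0,1)$, the right-hand side is at most*

$$\frac{s\,\|w\|_\infty}{f(q)}\,\min\{1,\sigma\sqrt{1-\rho}+\sqrt{\tilde\rho}\}.$$

*Proof.* Let $\bar x$ be a solution and $\bar z=D^{-1/2}(A\bar x-\mu)$. The constraint is active and has nonzero gradient. Hence $c=\alpha A^TD^{-1/2}\nabla\Phi(\bar z)$ for some $\alpha>0$. This gives $w=\alpha\nabla\Phi(\bar z)$, so $\alpha\le\|w\|_\infty/\kappa(R,p)$.

Choose $d$ with $D^{-1/2}Ad=\mathbf 1$, and let $S=\sum_i\partial_i\Phi(\bar z)$. Then $c^Td=\alpha S$. For small $\Delta=\Delta(\xi,\zeta)$ there is $t=\Delta/S+o(\Delta)$ with $\Phi(\bar z+t\mathbf 1)=p+\Delta$. The point $\bar x+td$ is feasible for the perturbed problem, so

$$\varphi(\zeta)\le\varphi(\xi)+\alpha\Delta+o(\Delta).$$

This proves the first assertion. The second follows from Theorem 2.11. □

The number $\|w\|_\infty$ never exceeds the numerator in (16).

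**Example 4.2.** Take $s=10$, $p=0.9$, $\Sigma=A=I$ and $c=\mathbf 1/\sqrt{10}$, as in [6, Example 4.6]. Then $\|w\|_\infty=1/\sqrt{10}$, and the estimate $39.6$ obtained there drops to about $12.5$.

## REFERENCES

[1] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., **30** (1975), 207–216.

[2] Y. Chen, *Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance*, arXiv:2607.21392 (2026).

[3] A. Ehrhard, *Symétrisation dans l'espace de Gauss*, Math. Scand., **53** (1983), 281–301.

[4] C. B. Fogarty, *Gaussian comparison above the median*, arXiv:2607.06874 (2026).

[5] D. Gilbarg and N. S. Trudinger, "Elliptic Partial Differential Equations of Second Order," 2nd edition, Springer, Berlin, 1983.

[6] R. Henrion, *Gradient estimates for Gaussian distribution functions: application to probabilistically constrained optimization problems*, Numer. Algebra Control Optim., **2** (2012), 655–668.

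[7] Y. Huang, D. Xi and Y. Zhao, *The Minkowski problem in Gaussian probability space*, Adv. Math., **385** (2021), 107769.

[8] N. Keller, E. Mossel and A. Sen, *Geometric influences*, Ann. Probab., **40** (2012), 1135–1166.

[9] P. Li and S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math., **156** (1986), 153–201.

[10] K. Makarychev and Y. Makarychev, *Sharper Gaussian covers in the Bansal–Huang–Lee coloring framework*, arXiv:2609.40136 (2026).

[11] A. Mulgund, *Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture*, arXiv:2607.14087 (2026).

[12] G. Paouris and P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab., **46** (2018), 1441–1454.

[13] A. Prékopa, "Stochastic Programming," Kluwer, Dordrecht, 1995.

[14] A. Rivera and H. Vanneuville, *The critical threshold for Bargmann–Fock percolation*, Ann. H. Lebesgue, **3** (2020), 169–215.

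[15] D. Slepian, *The one-sided barrier problem for Gaussian noise*, Bell System Tech. J., **41** (1962), 463–501.
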